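# Blind Inverse Game Theory at Every Temperature: Minimax Recovery from Noisy Play to Nash Play

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blind inverse game theory recovers a unit reward vector $\theta\in\mathbb R^d$ and an unknown temperature $\tau$ from $N$ samples of quantal response play in a zero-sum game. The guarantee of Virk, Amaglobeli and Syed (2025) requires every action to be observed many times, grows polynomially with the number of actions, and becomes vacuous as $\tau\to0$. We remove all three limitations. Our estimator uses one eigenvector and one convex program. It recovers $\theta$ up to sign with error $\widetilde O\big((1+\tau\sqrt d)/\sqrt{\lambda N}\big)$ for every $N$ and every $\tau\ge0$, including exact Nash play. Here $\lambda$ is a spectral gap. For $\tau>0$ it is positive exactly when the problem is identifiable, and it need not vanish as $\tau\to0$. The number of actions enters only logarithmically, and no minimum action probability is needed. We prove a lower bound that matches up to logarithms at every sample size and positive temperature, and we give conditions under which the sign can and cannot be recovered. Beyond an explicit polynomial sample size, the same estimator is minimax optimal for both $\theta$ and $\tau$ up to absolute constants.

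## 1 Introduction

Inverse Game Theory (IGT) infers the payoffs of strategic agents from their actions. A convenient model of those actions is the Quantal Response Equilibrium (QRE) of McKelvey and Palfrey (1995), in which a temperature $\tau$ measures the noise in each player's response.

For zero-sum games with linear payoffs, Liao et al. (2025) estimated the reward vector $\theta$ when $\tau$ is known. Virk et al. (2025) posed the *blind* problem, in which $\tau$ is unknown and $\|\theta\|=1$. They proved that a Normalized Least Squares (NLS) estimator recovers both parameters at rate $N^{-1/2}$. This paper strengthens their main finite-sample theorem.

### 1.1 The Challenge: Rare Actions and Nearly Rational Players

NLS solves an empirical version of a system $X\theta=\tau y$, where $y$ lists log-ratios of action probabilities. Let $m,n$ be the numbers of actions, $\xi$ the smallest action probability, and $\sigma=\sigma_{\min}(X)$. With the constants from its proof written out, the NLS guarantee for features of norm at most one is

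$$
\|\hat\theta-\theta\|+\frac{|\hat\tau-\tau|}{\tau}\lesssim \frac{1+\tau/\xi}{\sigma}\sqrt{\frac{(m+n)(m+n+\log(1/\delta))}{N}}. \tag{1.1}
$$

It applies when $N\gtrsim(m+n+\log(1/\delta))/\xi^2$ and the right side is below a constant.

These conditions are restrictive in three ways. Since $\xi\le1/\max(m,n)$, the sample size must be at least cubic in the number of actions. A single inferior action makes $\xi$ exponentially small in $1/\tau$. Lastly,

$$\sigma\le\|X\theta\|\le\tau\sqrt{m+n}\,\log(1/\xi),$$

so (1.1) applies to no game at all when $\tau\ll1/(\sqrt N\log N)$.

The last obstacle comes from estimating $\theta/\tau$, which diverges as $\tau\to0$. The pair $(\theta,\tau)$ stays bounded, and we show that it can still be estimated.

### 1.2 Our Contributions

**First**, we give an estimator with a guarantee for every game, sample size and temperature $\tau\ge0$ (Theorem 4.3). The estimator needs no bound on $\tau$. The guarantee does not involve $\xi$ and is logarithmic in $m$ and $n$.

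**Second**, we remove all logarithms of $m,n,N$ from the error once $N$ passes an explicit threshold (Theorem 4.4). At constant confidence, the errors are of order $(1+\tau\sqrt d)/\sqrt{\lambda N}$ for $\theta$ and $(1+\tau)^2/\sqrt{\lambda N}$ for $\tau$.

**Third**, we prove that these rates are optimal in $N,d,\lambda,\tau$ and the confidence level (Theorem 4.5). We also show that the sign of $\theta$ can be unrecoverable when $\tau\lesssim1/\sqrt{\lambda N}$, even under the known identifiability conditions.

**Finally**, we exhibit a $3\times2$ game on which NLS needs exponentially many samples in $1/\tau$, while our sample size does not depend on $\tau$. A post-processing step makes our guarantee at least as strong as (1.1), up to constants, on every instance (Section 4.6).

## 2 Related Work

**Inverse Game Theory.** Ling et al. (2018) fit payoffs by differentiating through the QRE. Barbara et al. (2026) obtain minimax rates for the set of unstructured payoff matrices compatible with Nash play. Their sample sizes are at least linear in the number of actions and, for exact equilibria, depend on the smallest positive action probability. Bergerault et al. (2026) use maximum likelihood in Stackelberg games. There the learner chooses the leader's strategy, and the warm-up is exponential in the given inverse temperature.

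**Relation to prior QRE-based IGT.** The closest work is Virk et al. (2025), whose model, normalization and identifiability theorem we build on. Their linear system comes from Liao et al. (2025). Both papers take logarithms of estimated action probabilities in matrix games. We know of no earlier guarantee for the blind problem that is uniform as $\tau\to0$, and of no earlier minimax lower bound for it.

**Pseudo-Likelihood and Spectral Methods.** Substituting the opponent's empirical strategy into a logit likelihood is the classical two-step method (Hotz and Miller, 1993; Bajari and Hortaçsu, 2005; Aguirregabiria and Mira, 2007). Solving a noisy homogeneous system by a bottom eigenvector is the idea of total least squares (Golub and Van Loan, 1980). We choose the sign by comparing gains from unilateral deviation, a criterion studied as a loss by Feik et al. (2026). Our contribution is a constraint on the likelihood, a rule for choosing between the two estimates, and an analysis valid at all temperatures.

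**Logistic Regression.** With observed Gaussian covariates, direction and temperature are known to have different rates (Hsu and Mazumdar, 2024; Chen and Mazumdar, 2026). Our localization by convexity follows a standard pattern (Bach, 2010; Ostrovskii and Bach, 2021). In a game, however, the covariates are estimated from the same sample, and their error is multiplied by $1/\tau$.

## 3 Preliminaries: Entropy-Regularized Zero-Sum Games

The players have $m,n\ge2$ actions, and $Q(a,b)$ is the row player's payoff. A distribution in an argument denotes an average, as in $Q(a,\nu)=\sum_b\nu(b)Q(a,b)$. For $\tau>0$, the QRE is the unique pair satisfying

$$
\mu(a)\propto e^{Q(a,\nu)/\tau},\qquad \nu(b)\propto e^{-Q(\mu,b)/\tau}. \tag{3.1}
$$

It is the saddle point of $Q(\mu,\nu)+\tau\mathcal H(\mu)-\tau\mathcal H(\nu)$, where $\mathcal H$ is Shannon entropy. For $\tau=0$, we let $(\mu,\nu)$ be any Nash equilibrium.

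We observe $N$ independent pairs $x_k=(a_k,b_k)$ drawn from $p=\mu\otimes\nu$. Their empirical marginals are $\hat\mu,\hat\nu$. We write $Pf=\sum_xp(x)f(x)$, even when $f$ depends on the data, and $P_Nf=N^{-1}\sum_kf(x_k)$. Other notation is collected in Appendix B.

## 4 Blind Recovery in Matrix Games

### 4.1 Problem Formulation

**Assumption 4.1 (Linear Payoffs and Normalization).** $Q(a,b)=\phi(a,b)^\top\theta$, where $\phi$ is known, $\|\phi(a,b)\|\le1$ and $\|\theta\|=1$.

This assumption is in force throughout. A feature bound $L$ reduces to it on dividing $\phi$ and $\tau$ by $L$. Define

$$
\psi(a,b)=\phi(a,\nu)-\phi(\mu,b),\qquad g(x)=\log p(x)+\mathcal H(p).
$$

Both have mean zero under $p$, and $\|\psi\|\le2$. Taking logarithms in (3.1) and centering gives

$$
\psi^\top\theta=\tau g\ \text{ on the support of }p,\qquad \max_x\psi(x)^\top\theta\le\tau\log(mn). \tag{4.1}
$$

For $\tau=0$, these are the Nash conditions. We measure the fit of a candidate by its residual

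$$\rho(\theta',\tau')=\|\psi^\top\theta'-\tau'g\|_{L^2(p)}.$$

### 4.2 Identifiability Conditions

Let $H=P\psi\psi^\top$. Let $M$ be the covariance matrix of $(\psi,-g)\in\mathbb R^{d+1}$, so that $\rho^2$ is the quadratic form of $M$. By (4.1), $(\theta,\tau)$ is a null vector of $M$. Define the **spectral gap**

$$\lambda=\min\{1,\ \text{second smallest eigenvalue of }M\}.$$

**Proposition 4.2 (The Spectral Gap).** *Let $\tau>0$ and $\beta=\theta/\tau$.*

1. *For $\lambda_0\in(0,1]$, we have $\lambda\ge\lambda_0$ if and only if $H\succ0$ and $H^{-1}\preceq\lambda_0^{-1}(I+\beta\beta^\top)$.*
2. *We have $\lambda>0$ if and only if the identifiability conditions of Virk et al. hold, namely $\operatorname{rank}X=d$ and $y\neq0$.*
3. *If $d\ge2$, then $\lambda\le2/(d-1)$.*

*Proof Sketch (Appendix D.1).* Apart from one zero, $M$ has the same eigenvalues as $H^{1/2}(I+\beta\beta^\top)H^{1/2}$. ∎

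The smallest eigenvalue of $H$ is at most $\tau^2Pg^2$, which tends to zero with $\tau$. The gap $\lambda$ can stay bounded below (Example 4.6).

### 4.3 Estimation via Spectral Pseudo-Likelihood

Define

$$
\hat\psi(a,b)=\phi(a,\hat\nu)-\phi(\hat\mu,b),\qquad \hat H=P_N\hat\psi\hat\psi^\top,\qquad \hat F(\beta')=\log\sum_xe^{\hat\psi(x)^\top\beta'}.
$$

Because $P_N\hat\psi=0$, the convex function $\hat F$ is the average negative log pseudo-likelihood. For $\delta\in(0,1)$, put

$$
\ell=\log\frac{20mndN}{\delta},\qquad t=\log\frac6\delta,\qquad \epsilon=6\sqrt{\frac\ell N},\qquad \zeta=\sqrt{\frac{d+\ell}N}.
$$

The Spectral Pseudo-Likelihood (SPL) estimator has two candidates. The first is the bottom eigenvector of $\hat H$, with temperature zero. The second normalizes the minimizer of $\hat F$ over the polytope

$$\mathcal K=\{\beta':|\hat\psi(x_k)^\top\beta'|\le2\ell\text{ for all }k\}.$$

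SPL returns the first candidate unless the data show that the second is reliable. Appendix A gives the exact rule.

### 4.4 Theoretical Guarantees

Write $\operatorname{dist}_\pm(u,w)=\min\{\|u-w\|,\|u+w\|\}$. Let

$$\Gamma=\max_bQ(\mu,b)-\min_aQ(a,\nu)$$

be the sum of the two players' losses from their worst unilateral deviations.

**Theorem 4.3 (Recovery at Every Temperature).** *For every game, $\tau\ge0$, $N\ge1$ and $\delta\in(0,1)$, set*

$$\rho_N=C\ell\,\frac{\sqrt\ell+\tau\sqrt{d+\ell}}{\sqrt N}.$$

*With probability at least $1-\delta$, the SPL estimate satisfies the following.*

1. *$0\le\hat\tau\le2\tau$ and $\rho(\hat\theta,\hat\tau)\le\rho_N$.*
2. *If $\lambda>0$ and $r=\rho_N/\sqrt\lambda$, then*
$$\operatorname{dist}_\pm(\hat\theta,\theta)\le2r,\qquad|\hat\tau-\tau|\le\min\{\tau,(1+\tau)r\}.$$
3. *If in addition $\tau>2r$ or $\Gamma>5\ell r$, then $\|\hat\theta-\theta\|\le4r$.*

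*Proof Sketch (Appendix D.3).* If $\hat H$ has a small eigenvalue, its eigenvector already has a small residual. Otherwise (4.1) forces $\tau\ge\epsilon$, so the estimated logits are accurate. The constraint $\mathcal K$ bounds the logits on the sampled actions. This lets us convert a likelihood bound into a quadratic bound at the cost of one factor $\ell$. ∎

Part 1 needs no rank condition, so it also covers partially identified games. For larger samples the logarithms disappear, and the temperature bound loses its factor $\sqrt d$.

**Theorem 4.4 (Sharp Rates).** *Suppose $\tau>0$ and*

$$\lambda N\ge C\ell^4(d+\ell)^2(\tau^2+\tau^{-4}). \tag{4.2}$$

*With probability at least $1-\delta$, the SPL estimate satisfies*

$$
\|\hat\theta-\theta\|\lesssim\frac{\sqrt t+\tau\sqrt{d+t}}{\sqrt{\lambda N}},\qquad|\hat\tau-\tau|\lesssim(1+\tau)^2\sqrt{\frac t{\lambda N}}.
$$

*Proof Sketch (Appendix D.4).* The constraint is inactive, and we expand the score equation. The error from estimating the opponent is an average in $L^2(p)$, whose size does not depend on any dimension. ∎

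### 4.5 Minimax Lower Bounds

Let $\mathcal C(d,\lambda_0,\tau_0)$ be the class of instances $(\phi,\theta,\tau)$ with $m\le4d$, $n=2$, $\lambda\ge\lambda_0$ and $\tau\in[\tau_0/2,\tau_0]$.

**Theorem 4.5 (Lower Bounds).** *Let $d\ge3$, $0<\lambda_0\le c/d$, $\tau_0>0$, $N\ge1$ and $0<\delta\le1/8$. Fix any estimator, which may know $\phi,\lambda_0,\tau_0$. Each of the following holds with probability at least $\delta$ on some instance in $\mathcal C(d,\lambda_0,\tau_0)$.*

1. $\displaystyle\operatorname{dist}_\pm(\hat\theta,\theta)\ge c\min\Big\{1,\frac{\sqrt t+\tau_0\sqrt{d+t}}{\sqrt{\lambda_0N}}\Big\}$.
2. $\displaystyle|\hat\tau-\tau|\ge c\min\Big\{\tau_0,(1+\tau_0)^2\sqrt{\frac t{\lambda_0N}}\Big\}$.
3. *$\|\hat\theta-\theta\|\ge1/2$, provided $\tau_0\le c\min\{1,\sqrt{t/(\lambda_0N)}\}$.*

*Proof Sketch (Appendix E).* In a variant of matching pennies, we solve explicitly for the parameters that produce a given equilibrium. Three small perturbations of the equilibrium give two-point bounds, and one of them reverses the sign of $\theta$. Fano's inequality supplies the factor $\sqrt d$. ∎

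By Proposition 4.2, the restriction on $\lambda_0$ costs only a constant. Theorem 4.4 matches parts 1 and 2 up to absolute constants. Theorem 4.3 matches part 1 within $O(\ell^{3/2})$ at all sample sizes, and likewise part 2 when $\tau_0\le d^{-1/2}$. Part 3 shows that signed recovery requires an extra hypothesis.

### 4.6 Comparison with Normalized Least Squares

**Example 4.6 (An Exponential Separation).** Take rows $i\in\{\pm1\}$, an extra row $\bot$, and columns $b\in\{\pm1\}$. Set

$$\phi(i,b)=\big(\tfrac14i(b-\tfrac12),\tfrac14i\big),\qquad\phi(\bot,b)=(-1,0),\qquad\theta=(1,0).$$

The unique Nash equilibrium avoids $\bot$ and has $\mathbb Ei=0$ and $\mathbb Eb=\frac12$. There $M=\operatorname{diag}(0,\frac1{16},\frac3{16}\log^23)$ and $\Gamma=1$. By (4.1), the QRE converges to this equilibrium as $\tau\to0$. Both $M$ and $\Gamma$ are continuous in $(\mu,\nu)$, so $\lambda\ge1/32$ and $\Gamma\ge1/2$ on some interval $0\le\tau\le\tau_1\le1$.

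Once $N\ge C\ell^5$, Theorem 4.3 gives

$$\|\hat\theta-\theta\|+|\hat\tau-\tau|\lesssim\ell^{3/2}/\sqrt N$$

at every temperature in this interval. In contrast, $\mu(\bot)\le e^{-1/\tau}$. NLS is undefined until $\bot$ is observed, and (1.1) requires $N\gtrsim e^{2/\tau}$.

The quantities $\lambda$ and $\sigma$ weight actions differently, so (1.1) may be smaller than our bounds on particular games. The next result covers those games.

**Proposition 4.7 (Improvement on Every Instance).** *Put $\ell_0=\log(3(m+n)/\delta)$. There is a post-processing of SPL, using one least-squares fit, with the following properties with probability at least $1-\delta$. It increases none of $\|\hat\theta-\theta\|$, $\operatorname{dist}_\pm(\hat\theta,\theta)$ and $|\hat\tau-\tau|$. If $\tau>0$, $N\ge C\ell_0/\xi$ and*

$$r_{\rm LS}:=\frac{1+\tau/\sqrt\xi}\sigma\sqrt{\frac{(m+n)\ell_0}N}\le c,$$

*then its output satisfies $\|\tilde\theta-\theta\|+|\tilde\tau-\tau|/\tau\lesssim r_{\rm LS}$.*

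*Proof Sketch (Appendix D.5).* A sharper analysis of NLS gives a computable confidence region. We change the SPL estimate only when it conflicts with that region. ∎

Relative to (1.1), this replaces $\xi$ by $\sqrt\xi$ and one factor $m+n$ by its logarithm.

## 5 Conclusion

Blind recovery is governed by the spectral gap $\lambda$. When that gap is bounded below, rare actions, large action sets and nearly rational play cost at most logarithmic factors. Near the Nash limit, the sign of the rewards can be lost unless some action is detectably inferior.

Two gaps remain for samples smaller than (4.2). One is the factor $\ell^{3/2}$. The other is a further factor of at most $\sqrt d$ in the temperature bound when $\tau>d^{-1/2}$. We have not treated Markov games.

## A Algorithm

**Spectral Pseudo-Likelihood.** The inputs are the samples, $\phi$ and $\delta$. The number $K\ge2$ is a sufficiently large absolute constant, fixed in Appendix D.3.

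1. Compute $s=\sqrt{\lambda_{\min}(\hat H)}$ and a corresponding unit eigenvector $v$. Choose its sign so that $\max_x\hat\psi(x)^\top v\le\max_x(-\hat\psi(x)^\top v)$.
2. If $s\le K\ell\epsilon$, return $(v,0)$.
3. Compute $\hat\beta\in\arg\min_{\mathcal K}\hat F$.
4. If $s\|\hat\beta\|\le K\ell\zeta$, return $(v,0)$.
5. Return $(\hat\beta/\|\hat\beta\|,\ 1/\|\hat\beta\|)$.

We analyze exact solutions of Steps 1 and 3. In Step 3, $\hat F$ is convex and 2-Lipschitz, and $\mathcal K$ lies between the balls of radii $\ell$ and $\sqrt N$. This program can therefore be solved to any prescribed accuracy in polynomial time, independently of $\tau$.

## B Notations

| Symbol | Description |
|---|---|
| $C,c,\lesssim,\asymp$ | Positive absolute constants, and comparisons up to such constants |
| $\Vert\cdot\Vert$, $\Vert w\Vert_A$ | Euclidean or operator norm, and $(w^\top Aw)^{1/2}$ |
| $X$ | Matrix with rows $\phi(a,\nu)-\phi(1,\nu)$ and $\phi(\mu,1)-\phi(\mu,b)$, for $a,b\ge2$ |
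| $y$ | Vector with entries $\log(\mu(a)/\mu(1))$ and $\log(\nu(b)/\nu(1))$, for $a,b\ge2$ |
| $\beta$ | $\theta/\tau$, when $\tau>0$ |
| $H_N$, $W$ | $P_N\psi\psi^\top$ and $H+\epsilon^2I$ |
| $h(u)$ | $\min\{u^2,\lvert u\rvert\}$ |

## C Background and Derivations

### C.1 Elementary Facts

The zero-sum structure gives the exact identity

$$P\hat\psi=\phi(\mu,\hat\nu)-\phi(\hat\mu,\nu)=-P_N\psi. \tag{C.1}$$

The function $h$ is 2-Lipschitz, and for real $u,u'$,

$$
h(u)\le3(e^u-1-u),\qquad h(u+u')\le4h(u)+4u'^2,\qquad u^2\le\max\{1,|u|\}\,h(u). \tag{C.2}
$$

### C.2 Key Theorems from Probability

**Theorem C.1 (Bounded Vectors).** *Let $Y_1,\dots,Y_N$ be i.i.d. in a Euclidean space, with $\|Y_k\|\le B$. For $u\ge1$, their average is within $3B\sqrt{u/N}$ of its mean with probability at least $1-e^{-u}$.*

This follows from the bounded differences inequality, since the expected distance is at most $B/\sqrt N$.

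**Theorem C.2 (Matrix Chernoff; Tropp, 2012).** *Let $Z_1,\dots,Z_N$ be i.i.d. positive semidefinite $d\times d$ matrices with mean $I$ and norm at most $B$. Their average lies between $I/4$ and $4I$ with probability at least $1-2de^{-N/(4B)}$.*

**Theorem C.3 (Talagrand's Inequality; Bousquet, 2002).** *Let $Z=\sup_f|(P_N-P)f|$ over a separable class with $|f|\le B$ and $Pf^2\le V^2$. With probability at least $1-e^{-u}$, we have $Z\lesssim\mathbb EZ+V\sqrt{u/N}+Bu/N$.*

**Theorem C.4 (Symmetrization and Contraction; Ledoux and Talagrand, 1991).** *If $\varphi$ is 2-Lipschitz, $\varphi(0)=0$, and $\varsigma_k$ are independent uniform signs, then*

$$\mathbb E\sup_f|(P_N-P)\varphi\circ f|\le8\,\mathbb E\sup_f\Big|\frac1N\sum_k\varsigma_kf(x_k)\Big|.$$

**Theorem C.5 (Testing and Packing; Tsybakov, 2009; Massart, 2007).** *Consider $J$ hypotheses at pairwise pseudometric distance at least $D$, whose data laws have pairwise Kullback–Leibler divergence at most $I_0$. Under some hypothesis, any given estimator has error at least $D/2$ with probability at least $1-(I_0+\log2)/\log J$. For $J=2$, this probability is also at least $e^{-I_0}/4$.*

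*The cube $\{\pm1\}^q$ contains at least $e^{q/8}$ points at pairwise Hamming distance at least $q/4$.*

## D Proofs of the Upper Bounds

### D.1 Proof of Proposition 4.2

Let $T=[I,-\beta]$. By (4.1), $M=T^\top HT$. Its spectrum consists of one zero and the spectrum of

$$H^{1/2}TT^\top H^{1/2}=H^{1/2}(I+\beta\beta^\top)H^{1/2}.$$

This proves part 1.

Independence of the players gives

$$w^\top Hw=\operatorname{Var}_\mu(\phi(a,\nu)^\top w)+\operatorname{Var}_\nu(\phi(\mu,b)^\top w).$$

The QRE has full support, so this vanishes exactly when $Xw=0$. Full rank also implies $y=X\theta/\tau\ne0$, which proves part 2.

The same formula gives $\operatorname{tr}H\le2$. For a unit vector $w\perp\theta$, the vector $(w,0)$ is orthogonal to $(\theta,\tau)$, so $w^\top Hw\ge\lambda$. Summing over an orthonormal basis of $\theta^\perp$ proves part 3. ∎

### D.2 Supporting Lemmas for Finite Sample Analysis

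**Lemma D.1 (Concentration).** *Suppose $\epsilon\le1$, and fix a deterministic $R>0$. With probability at least $1-\delta/2$, all of the following hold.*

- (E1) $\max_x\|\hat\psi(x)-\psi(x)\|\le\epsilon$.
- (E2) $\max_k|g(x_k)|\le\ell$.
- (E3) $W/4\preceq H_N+\epsilon^2I\preceq4W$.
- (E4) $\|P_N\psi\|_{W^{-1}}\lesssim\zeta$.
- (E5) $\sup_{\|w\|_W\le R}|(P_N-P)h(\psi^\top w)|\lesssim R\zeta$.

*Proof.* For (E1), apply Theorem C.1 with $u=\ell$ to each of the $m+n$ averages $\phi(a,\hat\nu)$ and $\phi(\hat\mu,b)$.

For (E2), note that $\log p\le g\le\log(mn)$. The pairs with $p(x)<e^{-\ell}$ have total mass at most $mne^{-\ell}$, and we take a union bound over $k$.

For (E3), apply Theorem C.2 to $W^{-1/2}(\psi\psi^\top+\epsilon^2I)W^{-1/2}$. Its norm is at most $B=5/\epsilon^2$, and $N/(4B)\ge\ell$.

For (E4) and (E5), consider $\varphi(\psi^\top w)$ with $\|w\|_W\le R$, where $\varphi$ is the identity or $h$. These functions have $L^2(p)$ norm at most $2R$ and are bounded by $4R/\epsilon$. By Theorem C.4, the expected supremum is at most

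$$8R\sqrt{\operatorname{tr}(W^{-1}H)/N}\le8R\sqrt{d/N}.$$

Theorem C.3 with $u=\ell$ gives both claims, since $\ell/(N\epsilon)\le\zeta$.

The total failure probability is at most $(m+n+Nmn+2d+2)e^{-\ell}\le\delta/2$. ∎

By (E1), $\|w\|_{\hat H}$ and $\|w\|_{H_N}$ differ by at most $\epsilon\|w\|$. With (E3), this gives for every $w$

$$
\|w\|_{\hat H}\le3\|w\|_W,\qquad\|w\|_W\le2\|w\|_{\hat H}+4\epsilon\|w\|. \tag{D.1}
$$

When $\tau>0$, we use Lemma D.1 with

$$R=3C_0\ell(\zeta+\epsilon/\tau),$$

where $C_0$ is the absolute constant in (D.4) below. When $\tau=0$, we take $R=1$.

**Lemma D.2 (Constrained Pseudo-Likelihood).** *Let $K\ge2$ and $K^2\ge2C_0$. On the event of Lemma D.1, if $s>K\ell\epsilon$, then $\tau\ge\epsilon$ and $\|\hat\beta-\beta\|_W\le R$.*

*Proof.* No implicit constant in this proof depends on $K$ or $R$.

**Feasibility.** By (4.1), (E1) and (E2), $|\hat\psi(x_k)^\top\theta|\le\tau\ell+\epsilon$ for all $k$. Thus

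$$2\ell\epsilon<s\le\|\theta\|_{\hat H}\le\tau\ell+\epsilon,$$

so $\tau\ge\epsilon$. Consequently $|\hat\psi(x_k)^\top\beta|\le\ell+1$, and $\beta\in\mathcal K$. Since $\epsilon\|w\|\le\|w\|_{\hat H}/(K\ell)$, (D.1) also yields

$$
\|w\|_W\le4\|w\|_{\hat H},\qquad\epsilon\|w\|\le\frac{3\|w\|_W}{K\ell}. \tag{D.2}
$$

**Localization.** Suppose $\|\hat\beta-\beta\|_W>R$. Choose $\beta+\Delta$ on the segment from $\beta$ to $\hat\beta$ with $\|\Delta\|_W=R$. By convexity, $\beta+\Delta\in\mathcal K$ and $\hat F(\beta+\Delta)\le\hat F(\beta)$. Put $u=\hat\psi^\top\Delta$ and $u_0=\psi^\top\Delta$. Then

$$\max_k|u(x_k)|\le4\ell,\qquad\max_x|u-u_0|\le e_0:=\frac{3R}{K\ell},\qquad P|u|\le2R.$$

**The likelihood bound.** Let $q(x)\propto e^{\hat\psi(x)^\top\beta}$. By (E1), $|\log(q/p)|\le2\epsilon/\tau\le2$. Hence $q\ge e^{-2}p$ and $|q/p-1|\le7\epsilon/\tau$.

We have $\log\mathbb E_qe^u=\hat F(\beta+\Delta)-\hat F(\beta)\le0$. Using (C.2), (C.1) and (E4) in turn,

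$$
Ph(u)\lesssim\mathbb E_q(e^u-1-u)\le-\mathbb E_qu\le(P_N\psi)^\top\Delta+\frac{7\epsilon}\tau P|u|\lesssim\Big(\zeta+\frac\epsilon\tau\Big)R. \tag{D.3}
$$

**The quadratic bound.** By (D.2) and (C.2),

$$R^2\le16P_Nu^2\le64\ell\,P_Nh(u).$$

By (C.2) and (E5),

$$P_Nh(u)\lesssim P_Nh(u_0)+e_0^2\lesssim Ph(u_0)+R\zeta+e_0^2\lesssim Ph(u)+R\zeta+e_0^2.$$

Together with (D.3), these inequalities give an absolute constant $C_0$ such that

$$
R^2\le C_0\ell(\zeta+\epsilon/\tau)R+C_0R^2/K^2. \tag{D.4}
$$

The right side is at most $R^2/3+R^2/2$, a contradiction. ∎

### D.3 Proof of Theorem 4.3

Fix $K\ge\max\{2,\sqrt{2C_0},36C_0\}$.

**Part 1.** If $\epsilon>1$, then $s\le2\le K\ell\epsilon$. The output is $(v,0)$, with residual at most $2\le\rho_N$. Assume now that $\epsilon\le1$, and work on the event of Lemma D.1. By (D.1),

$$\rho(v,0)=\|v\|_H\le2s+4\epsilon. \tag{D.5}$$

This proves the claim if the algorithm stops at Step 2.

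Otherwise, Lemma D.2 and (D.1) give

$$s\|\hat\beta-\beta\|\le3R\le\frac{K\ell\zeta}4+\frac s{4\tau}.$$

Since $\|\beta\|=1/\tau$, the triangle inequality yields

$$\frac{3s}{4\tau}\le s\|\hat\beta\|+\frac{K\ell\zeta}4. \tag{D.6}$$

If the algorithm stops at Step 4, (D.6) gives $s\le\frac53K\ell\tau\zeta$, and (D.5) proves the claim. If it reaches Step 5, (D.6) gives $\hat\tau\le\frac53\tau$. In that case,

$$\rho(\hat\theta,\hat\tau)=\hat\tau\|\hat\beta-\beta\|_H\le2\tau R\lesssim\ell(\epsilon+\tau\zeta).$$

**Part 2.** Let $\chi\cdot(\theta,\tau)$ be the orthogonal projection of $(\hat\theta,\hat\tau)$ onto the null line of $M$. By part 1,

$$\|\hat\theta-\chi\theta\|^2+(\hat\tau-\chi\tau)^2\le r^2.$$

Both directions are unit vectors, so $\big||\chi|-1\big|\le r$. Hence $\|\hat\theta-\theta\|\le2r$ if $\chi>0$, and $\|\hat\theta+\theta\|\le2r$ otherwise.

Both temperatures are nonnegative, so $\big|\hat\tau-|\chi|\tau\big|\le r$. This gives $|\hat\tau-\tau|\le(1+\tau)r$. The bound $|\hat\tau-\tau|\le\tau$ follows from part 1.

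**Part 3.** Taking $C\ge6$ ensures $\epsilon\le r$. The claim is immediate if $r\ge1/2$ or $\chi>0$. Suppose that $r<1/2$ and $\chi\le0$. Then $\hat\tau+|\chi|\tau\le r$ and $|\chi|>1/2$, so $\tau\le2r$ and $\hat\tau\le r$.

Put $G=\max_x\hat\psi(x)^\top\hat\theta$. Since $\Gamma=\max_x(-\psi^\top\theta)$ and $\|\hat\theta+\theta\|\le2r$, (E1) gives $G\ge\Gamma-5r$. If $\hat\theta=v$, the sign rule and (4.1) give

$$G\le\max_x(-\hat\psi^\top v)\le\tau\ell+5r.$$

If the output comes from Step 5, then $G\le\hat\tau\hat F(\hat\beta)\le\hat\tau\hat F(0)\le r\ell$.

In both cases $\Gamma\le2r\ell+10r\le5\ell r$, because $\ell\ge4$. Thus neither hypothesis of part 3 holds. ∎

### D.4 Proof of Theorem 4.4

Set

$$\sigma_0=\frac{\tau\sqrt\lambda}{1+\tau}\le1,\qquad\bar R=\frac{\ell\zeta(1+\tau)}\tau,\qquad\eta=\frac{\bar R}{\sigma_0},\qquad\Pi=I-\theta\theta^\top.$$

Each of $R$, $\epsilon$ and $\epsilon/\tau$ is $O(\bar R)$. Proposition 4.2 gives

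$$\|H^{-1/2}\|\le1/\sigma_0,\qquad\|\Pi H^{-1/2}\|\le1/\sqrt\lambda. \tag{D.7}$$

For any small absolute $c$, a large enough constant in (4.2) ensures

$$\eta\bar R\le\frac c{\tau\sqrt N},\qquad\eta\le\frac c{1+\tau}. \tag{D.8}$$

The first inequality follows by substitution. It implies the second because $\bar R\ge(1+\tau)/(\tau\sqrt N)$.

**The algorithm reaches Step 5.** We have $\ell\epsilon\le6\bar R\le6c\sigma_0$, so Lemma D.1 applies. On its event, (D.1) gives

$$s\ge\sigma_0/2-2\epsilon\ge\sigma_0/4>K\ell\epsilon.$$

Put $\Delta=\hat\beta-\beta$. By Lemma D.2, $\|\Delta\|_W\lesssim\bar R$ and $\|\Delta\|\lesssim\eta$. Thus $(1+\tau)\|\Delta\|\le1/2$, and

$$s\|\hat\beta\|\ge\frac{\sigma_0}{8\tau}>K\bar R\ge K\ell\zeta.$$

Moreover, $|\hat\psi(x_k)^\top\hat\beta|\le\ell+2<2\ell$. The constraint is inactive, so $\nabla\hat F(\hat\beta)=0$.

**Expansion of the score.** Let $E=\hat\psi-\psi$ and

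$$f=\hat\psi^\top\hat\beta-\psi^\top\beta=\psi^\top\Delta+E^\top\beta+E^\top\Delta.$$

Then $\|f\|_\infty\lesssim\eta$ and $\|f\|_{L^2(p)}\lesssim\bar R$. The score equation is $P[e^f\hat\psi]=0$. By (C.1), it can be written as

$$
H\Delta=P_N\psi-P[\psi E^\top\beta]-P[\psi E^\top\Delta]-P[\psi(e^f-1-f)]-P[E(e^f-1)].
$$

Multiply by $H^{-1/2}$. The coordinates of $\tilde\psi=H^{-1/2}\psi$ are orthonormal in $L^2(p)$, so $\|P[\tilde\psi f']\|\le\|f'\|_{L^2(p)}$ for every function $f'$. The last three terms therefore have norms $O(\epsilon\eta)$, $O(\eta\bar R)$ and $O(\epsilon\bar R/\sigma_0)$. By (D.8), each is $O(1/(\tau\sqrt N))$.

The function $E^\top\theta$ is the centered average of the i.i.d. functions $(a,b)\mapsto Q(a,b_k)-Q(a_k,b)$, each bounded by 2. Theorem C.1 in $L^2(p)$ gives $\|E^\top\theta\|_{L^2(p)}\le6\sqrt{t/N}$ with probability at least $1-\delta/6$. Hence

$$\|H^{1/2}\Delta-P_N\tilde\psi\|\lesssim\tau^{-1}\sqrt{t/N}.$$

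We have $\|\tilde\psi\|\le2/\sigma_0$ and $\sqrt{t/N}\le\sigma_0$. Let $w$ be the unit vector along $H^{-1/2}\theta$. Two applications of Theorem C.3 give, with probability at least $1-\delta/3$,

$$\|P_N\tilde\psi\|\lesssim\sqrt{(d+t)/N},\qquad|w^\top P_N\tilde\psi|\lesssim\sqrt{t/N}.$$

Using (D.7), we obtain

$$
\tau\|\Pi\Delta\|\lesssim\frac{\sqrt t+\tau\sqrt{d+t}}{\sqrt{\lambda N}},\qquad\tau^2|\theta^\top\Delta|\lesssim(1+\tau)^2\sqrt{\frac t{\lambda N}}.
$$

**Normalization.** Since $\tau\|\Delta\|\le1/2$, Taylor's theorem gives

$$\hat\theta-\theta=\tau\Pi\Delta+O(\tau^2\|\Delta\|^2),\qquad\hat\tau-\tau=-\tau^2\theta^\top\Delta+O(\tau^3\|\Delta\|^2).$$

By (D.8), $\tau^2\|\Delta\|^2\lesssim\tau^2\eta\bar R/\sigma_0\lesssim(1+\tau)/\sqrt{\lambda N}$, so both remainders are absorbed. The total failure probability is at most $\delta$. ∎

### D.5 Proof of Proposition 4.7

Let $\hat X,\hat y,\hat\xi$ be the plug-in versions of $X,y,\xi$. Write $\hat X^\dagger\hat y=\theta_{\rm LS}/\tau_{\rm LS}$, with $\|\theta_{\rm LS}\|=1$ and $\tau_{\rm LS}>0$. Define

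$$A=\frac6{\sigma_{\min}(\hat X)}\sqrt{\frac{(m+n)\ell_0}N},\qquad\hat r=2A\Big(1+\frac{\tau_{\rm LS}}{\sqrt{\hat\xi}}\Big).$$

**The rule.** Leave SPL unchanged unless $N\hat\xi\ge4\ell_0$, $\operatorname{rank}\hat X=d$, $\hat X^\dagger\hat y\ne0$ and $\hat r\le1/8$. If these checks pass, let $\tilde\theta$ be whichever of $\pm\hat\theta$ lies within $4\hat r$ of $\theta_{\rm LS}$, or $\theta_{\rm LS}$ if neither does. Let $\tilde\tau$ be the projection of $\hat\tau$ onto $[(1-\hat r)\tau_{\rm LS},(1+\hat r)\tau_{\rm LS}]$.

**Validity.** With probability at least $1-\delta$, two bounds hold. Every row of $\hat X-X$ has norm at most $6\sqrt{\ell_0/N}$, by Theorem C.1. Every action probability $\pi$ satisfies $|\sqrt{\hat\pi}-\sqrt\pi|\le\sqrt{\ell_0/N}$. The latter follows from the binomial Chernoff bound, because the Bernoulli divergence is at least $(\sqrt{\hat\pi}-\sqrt\pi)^2$.

If $N\hat\xi\ge4\ell_0$, the equilibrium has full support, $X\theta=\tau y$, and $\|\hat y-y\|_\infty\le6\sqrt{\ell_0/(N\hat\xi)}$. If also $\operatorname{rank}\hat X=d$, then

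$$\|\theta-\tau\hat X^\dagger\hat y\|=\|\hat X^\dagger(\hat X\theta-\tau\hat y)\|\le A\Big(1+\frac\tau{\sqrt{\hat\xi}}\Big). \tag{D.9}$$

Suppose all checks pass, and put $\chi=\tau/\tau_{\rm LS}$. Then (D.9) gives

$$|\chi-1|\le\|\theta-\chi\theta_{\rm LS}\|\le\tfrac12\hat r\max\{1,\chi\}.$$

Thus $\chi\le2$, $|\chi-1|\le\hat r$ and $\|\theta_{\rm LS}-\theta\|\le2\hat r$. The interval contains $\tau$, so projection cannot increase the temperature error. Also $\|\tilde\theta-\theta\|\le6\hat r\le3/4$, so a sign change can only help. A replacement by $\theta_{\rm LS}$ occurs only when $\operatorname{dist}_\pm(\hat\theta,\theta)>2\hat r$, so it also helps.

**The rate.** Under the stated conditions, $\hat\xi\ge\xi/4$ and $\sigma_{\min}(\hat X)\ge\sigma/2$. The right side of (D.9) is then $O(r_{\rm LS})$ and at most $1/2$, so $\tau_{\rm LS}\le2\tau$. Hence $\hat r\lesssim r_{\rm LS}$ and all checks pass. Finally, $\|\tilde\theta-\theta\|\le6\hat r$ and $|\tilde\tau-\tau|\le4\hat r\tau$. ∎

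## E Proof of the Lower Bounds

We prove Theorem 4.5. Set $\kappa=C_1\sqrt{\lambda_0}$ for a large absolute constant $C_1$. Take the constant in $\lambda_0\le c/d$ small enough that $\kappa^2d\le1/25$. Both feature maps below then have norm at most one.

### E.1 Two-Point Bounds

**The game.** A row action is $(i,i',j)\in\{\pm1\}^2\times\{1,\dots,d-2\}$, and a column action is $b\in\{\pm1\}$. With $\gamma_0=\kappa/(1+\tau_0)$, define

$$\phi=\Big(\tfrac14i(b-\tanh\gamma_0)-\tau_0\gamma_0b,\ \ \kappa i,\ \ \kappa\sqrt{d-2}\,i'e_j\Big).$$

Consider the strategies $\mu\propto e^{\alpha i}$ and $\nu\propto e^{\gamma b}$, where $\gamma>0$. Put

$$
T=\frac{\tau_0\gamma_0-\frac14\tanh\alpha}\gamma,\qquad w=\frac{T\alpha-\frac14(\tanh\gamma-\tanh\gamma_0)}\kappa.
$$

If $T\ne0$, substitution in (3.1) shows that these strategies form the QRE of

$$\theta=\operatorname{sign}(T)\frac{(1,w,0)}{\sqrt{1+w^2}},\qquad\tau=\frac{|T|}{\sqrt{1+w^2}}.$$

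The base point $(\alpha,\gamma)=(0,\gamma_0)$ gives $(\theta,\tau)=(e_1,\tau_0)$.

**The spectral gap.** The first two coordinates of $\psi$, together with $-g$, form the vector $(i-\tanh\alpha)u_1+(b-\tanh\gamma)u_2$, where

$$
u_1=\big(\tfrac14(\tanh\gamma-\tanh\gamma_0),\ \kappa,\ -\alpha\big),\qquad u_2=\big(\tau_0\gamma_0-\tfrac14\tanh\alpha,\ 0,\ -\gamma\big).
$$

The remaining coordinates are independent of these and have covariance $\kappa^2I$.

At the base point, $u_1$ and $u_2$ are orthogonal and have lengths at least $\kappa/\sqrt2$. If $|\alpha|+|\gamma-\gamma_0|\le\kappa/6$, the matrix $[u_1,u_2]$ moves by at most $\kappa/5$ in Frobenius norm. Its two singular values therefore remain at least $\kappa/2$. The variances of $i$ and $b$ are at least $1/2$, so $\lambda\ge\kappa^2/8\ge\lambda_0$.

**Indistinguishability.** Since $(\log\cosh)''\le1$, the $N$-sample divergence from the base point, in either direction, is at most $N(\alpha^2+(\gamma-\gamma_0)^2)/2$. Put $\omega=\frac12\sqrt{t/N}$. Moving one logit by at most $\omega$ costs at most $t/8\le\log(1/(4\delta))$. Theorem C.5 then forces an error of half the parameter separation with probability at least $\delta$.

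Each alternative below moves one logit by at most $\min\{\omega,\kappa/6\}$. Each has $|w|\le1/6$ and $6\tau_0/7\le|T|\le\tau_0$, so it belongs to the class. When $T>0$, its distance from the base point is $\asymp|w|$ in $\operatorname{dist}_\pm$ and at least $\tau_0-T$ in temperature.

*Alternative I.* Take $\alpha=0$ and $\gamma=\gamma_0+D$, with $D=\min\{\omega,\gamma_0/6\}$. Then $|w|\asymp D/\kappa$ and $\tau_0-T\asymp\tau_0D/\gamma_0$.

*Alternative II.* Take $\gamma=\gamma_0$ and $\alpha=D$, with $D=\min\{\omega,\gamma_0\min(1,\tau_0)/6\}$. Then $|w|\asymp\tau_0D/\kappa$ and $\tau_0-T\asymp D/\gamma_0$.

Up to constants, the resulting separations are at least the following.

| Range | Direction | Temperature |
|---|---|---|
| $\tau_0\le1$ | $\min\{1,\omega/\kappa\}$, from I | $\min\{\tau_0,\omega/\kappa\}$, from II |
| $\tau_0\ge1$ | $\min\{1,\tau_0\omega/\kappa\}$, from II | $\min\{\tau_0,\tau_0^2\omega/\kappa\}$, from I |

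This proves part 2. It also gives the direction bound

$$c\min\big\{1,(1+\tau_0)\sqrt{t/(\lambda_0N)}\big\}. \tag{E.1}$$

*Alternative III.* Under the hypothesis of part 3, take $\gamma=\gamma_0$ and $\tanh\alpha=8\tau_0\gamma_0$. Then $\alpha\le16\tau_0\kappa\le\min\{\omega,\kappa/6\}$ and $T=-\tau_0$. The first coordinate of $\theta$ is negative, so $\|\theta-e_1\|\ge1$. This proves part 3.

### E.2 Dependence on the Dimension

It remains to prove the direction bound $c\min\{1,\tau_0\sqrt{d/(\lambda_0N)}\}$. It follows from (E.1) if $d$ is bounded by an absolute constant. It also follows if $N<d$, since then $\lambda_0N\le1$. Assume therefore that $d$ is large and $N\ge d$.

**The game.** Put $q=d-1$. Use rows $(i,j)\in\{\pm1\}\times\{1,\dots,q\}$, columns $b\in\{\pm1\}$, and

$$\phi=\big(-\tfrac12\min(1,\tau_0)\,b,\ \ \kappa\sqrt q\,ie_j\big).$$

For $z\in\{\pm1\}^q$, take $\tau=\tau_0$ and

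$$\theta_z=\big(\sqrt{1-D^2},\ Dz/\sqrt q\big),\qquad D=\min\Big\{\frac12,\frac{\tau_0}{10\kappa}\sqrt{\frac qN}\Big\}.$$

The row strategy is $\mu(i,j)\propto e^{\alpha iz_j}$, where $\alpha=\kappa D/\tau_0\le\frac1{10}\sqrt{q/N}\le\frac1{10}$. The column logit lies in $[0,1/2]$ and does not depend on $z$.

**The spectral gap.** The matrix $H$ is block diagonal. Its first entry is $\gtrsim\min(1,\tau_0)^2$, and its other block is

$$\kappa^2\big(I-\tanh^2(\alpha)\,zz^\top/q\big)\succeq\kappa^2I/2.$$

For $u=(u_0,u')$, the bound $D/\tau_0\le1/\kappa$ gives $|u_0|/\tau_0\le2(|u^\top\beta|+\|u'\|/\kappa)$. Hence

$$
u^\top H^{-1}u\lesssim u_0^2+\frac{u_0^2}{\tau_0^2}+\frac{\|u'\|^2}{\kappa^2}\lesssim\frac{\|u\|^2+(u^\top\beta)^2}{\kappa^2}.
$$

For $C_1$ large enough, Proposition 4.2 gives $\lambda\ge\lambda_0$.

**Packing.** Choose at least $e^{q/8}$ vectors $z$ at pairwise Hamming distance at least $q/4$. The corresponding parameters have positive inner products and pairwise distance at least $D$, so they are $D$-separated in $\operatorname{dist}_\pm$. Their $N$-sample divergences are at most $2N\alpha^2\le q/50$.

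For large $d$, Theorem C.5 forces error at least $D/2$ with probability at least $1/2$. Since $D\asymp\min\{1,\tau_0\sqrt{d/(\lambda_0N)}\}$, taking the larger of this bound and (E.1) proves part 1. ∎
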